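# Sharp limits to the extrapolation of return sets for radial exponential tails in geometric extremes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many independent observations are needed to construct a return set with period $T$ in $\mathbb R^d$, $d\ge2$. The radial tails are assumed exponential, either exactly or up to a remainder of polynomial order in the tail probability. The parameters are Hölder functions of known smoothness, and the margins are unconstrained. All guarantees are uniform over this class, and one explicit exponent $\gamma$ governs them.

The isotropic return set can be estimated consistently if and only if $n\gg(\log T)^{2+\gamma}$. Among fitted return sets that stay at distance of order $\log T$ or more from the origin, one whose probability, averaged over samples, is asymptotic to $1/T$ exists if and only if $n\gg(\log T)^{1+\gamma}$. An average probability of at most $1/T$ can be guaranteed at negligible relative cost in volume if and only if $n\gg\log T$. For Lipschitz limit sets in the exact model, the three orders are $(\log T)^{d+1}$, $(\log T)^d$ and $\log T$. The exponent also measures the gain from linking the density of directions to the limit set.

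## 1 Introduction

Protection against rare events is usually specified through a return period $T$ that is much longer than the available record. When several variables act together, the return level becomes a set, which must be extrapolated in all directions at once. The geometric approach to extremes does this through the limit set of a scaled sample cloud (Nolde and Wadsworth, 2022) and a model for the radius given the direction (Wadsworth and Campbell, 2024; Mackay and Jonathan, 2023).

Papastathopoulos, De Monte, Campbell and Rue (2023), henceforth PDCR, define return sets with any prescribed law for the direction of exceedances. They single out the *isotropic* set, for which that law is uniform. They fit a radial exponential distribution above a quantile set and use its stability to reach arbitrarily large periods. They also link the density of directions to the limit set, so that non-extreme observations contribute to the fit. De Monte et al. (2025) extend these models to higher dimensions. This leaves open how large $T$ can be for a given sample size $n$, whether another method could go further, and how much the link helps.

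The closest theory is univariate. Hall and Welsh (1984) and Novak (2014) prove lower bounds for estimating tail parameters and extreme quantiles. Smith and Weissman (1987) and Padoan and Rizzelli (2025) give conditions under which a fitted tail has small relative error. Hall, Peng and Tajvidi (2002) show that prediction intervals for Pareto-type data can keep accurate coverage exponentially far beyond the sample. With covariates, Lei and Wasserman (2014) and Ohn (2026) give minimax results for prediction sets at a fixed coverage level, and Pasche, Lam and Engelke (2025) propose intervals for extreme levels. We know of no earlier lower bounds for the return sets of PDCR.

In this paper we obtain matching upper and lower bounds over a class of radial exponential tails with Hölder parameters and polynomial remainder. There are three ranges, with $\gamma$ given in (2) below.

1. The isotropic set can be estimated exactly when $\log T=o(n^{1/(2+\gamma)})$. This is also the range in which the stability formula, with intercept bounded below and slope bounded away from zero, can give the right exceedance probabilities at the periods $T$, $T^2$ and $T^3$.
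2. Other rules give the right exceedance probability on average over samples, with uniform directions, throughout $\log T=o(n^{1/(1+\gamma)})$. No rule whose exceedances lie at distance of order $\log T$ or more can go further, even if isotropy is abandoned.
3. If a conservative return period is acceptable, the relative cost in volume can be negligible exactly when $\log T=o(n)$.

The first exponent is the one suggested by classical smoothing and tail estimation. The main difficulty is the second lower bound. A rule may concentrate its exceedances in the directions that it knows best, and its exceedance probability may be decided by samples of probability near $1/T$. Bounds in total variation cannot see such samples. We use priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999), but compare the resulting densities pointwise, through the near-positivity of an even-order difference of the likelihood. The upper bounds build on the classical pivotal method of prediction for exponential samples (Lawless, 1971).

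Section 2 states the three theorems and Section 3 constructs rules that attain them. Section 4 discusses their scope. Proofs are collected in the Appendix.

## 2 Theory

### 2.1 Notation and background

*Radii and directions:* Let $d\ge2$ and $m=d-1$, and let $\mu$ be the uniform probability measure on the Euclidean unit sphere $\mathbb S\subset\mathbb R^d$. For $X$ with a Lebesgue density, put $R=\|X\|$ and $W=X/R$. Let $f_W$ be the density of $W$ with respect to $\mu$, and define
$$S(r,w)=f_W(w)\,\mathbb P(R>r\mid W=w).$$
The centred ball of radius $r$ is $\mathbb B_r$, and $|\cdot|$ applied to a set denotes volume.

*Return sets:* The isotropic probability set $\mathcal Q_T^\star$ is the starshaped set with radial function $r_T(w)=\inf\{r:S(r,w)\le1/T\}$. Its complement is the isotropic return set of PDCR. Throughout, $T=T_n\to\infty$ and $\ell=\log T$.

*Smoothness:* Functions on $\mathbb S$ are extended to be constant along rays. We write $\|h\|_s$ for the Hölder norm of order $s$ on $\{1/2\le\|x\|\le2\}$. It involves derivatives up to order $\lceil s\rceil-1$, so that $s=1$ means Lipschitz.

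*Constants:* The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on $n$, $T$, the direction or the distribution, and $o(1)$ terms are uniform in the last two. Inequalities are asserted for all large $n$.

### 2.2 Radial exponential tails and directional information

Fix $L>0$, $u_0\ge0$, $0<s<\infty$, $s\le\tau\le\infty$, $0<\beta\le\infty$ and $0<s_0<\min(s,1)$. Let $\mathcal P$ be the class of distributions satisfying the following assumption.

**Assumption 1.** There are positive functions $\sigma$, $p$ and $b$ on $\mathbb S$ such that:

(i) For $r\ge u_0$,
$$S(r,w)=p(w)\exp\{-r/\sigma(w)+\rho(r,w)\}.\tag{1}$$
Here $\rho(\cdot,w)$ is absolutely continuous, vanishes at infinity and satisfies $|\partial_r\rho|\le Le^{-\beta r/\sigma(w)}$. If $\beta=\infty$, then $\rho=0$.

(ii) $\|\log\sigma\|_s\le L$ and $\|\log p\|_{s_0}\le L$.

(iii) $f_W=(b\sigma)^d$ with $\|\log b\|_\tau\le L$. If $\tau=\infty$, this condition means that $b$ is constant.

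The function $\sigma$ is the radial function of the limit set. When $\beta=\infty$, exceedances of high quantile sets are exactly radial exponential, as in the models fitted by PDCR. Condition (iii) describes their links between the limit set and the directions.

With $1/\infty=0$, define
$$\gamma=\max\Big\{\frac{d-1}{s},\ \frac{d-1}{\tau}+\frac1\beta\Big\}.\tag{2}$$
The three models of PDCR correspond to the following cases.

| Model | Smoothness of $b$ | $\gamma$ |
|---|---|---|
| $\mathrm M_1$, no link | $\tau=s$ | $m/s+1/\beta$ |
| $\mathrm M_3$, partial link | $s<\tau<\infty$ | $\max(m/s,\ m/\tau+1/\beta)$ |
| $\mathrm M_2$, homothetic link | $\tau=\infty$ | $\max(m/s,\ 1/\beta)$ |

The homothetic link thus replaces a sum by a maximum. In the exact model, $\gamma=m/s$ for all three.

Let $X_1,\dots,X_{n+1}$ be independent with law $P\in\mathcal P$. A *rule* is a set $\widehat{\mathcal Q}\subset\mathbb R^d$ computed from $X_1,\dots,X_n$, possibly with independent randomisation, whose indicator is jointly measurable. It need not be starshaped. Its complement is the fitted return set, and
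$$\pi_P=\mathbb P(X_{n+1}\notin\widehat{\mathcal Q})$$
is its exceedance probability, averaged over the sample.

**Definition 1.** A rule for the period $T$ is

- *consistent* if $\sup_{P\in\mathcal P}T\,\mathbb E\,P(\widehat{\mathcal Q}\,\triangle\,\mathcal Q_T^\star)\to0$;
- *calibrated* if $\sup_{P\in\mathcal P}|T\pi_P-1|\to0$;
- *isotropically calibrated* if $T\,\mathbb P(X_{n+1}\notin\widehat{\mathcal Q},\,W_{n+1}\in A)\to\mu(A)$, uniformly over $P\in\mathcal P$ and Borel $A\subset\mathbb S$;
- *safe* if $\pi_P\le1/T$ for all $P\in\mathcal P$.

### 2.3 Estimation and the stability formula

PDCR extrapolate from a quantile set $\mathcal Q_q$ by
$$r_T=r_{\mathcal Q_q}+\sigma\log\{(1-q)f_W\}+\sigma\log T.$$
Inserting estimates, or taking posterior means, gives a radial function that is affine in $\log T$. We call a family of starshaped rules *linear* if its radial functions are $\hat\zeta+\hat\sigma\log T$, with the same statistics $\hat\zeta$ and $\hat\sigma$ for all periods. We require $\hat\sigma\ge a$ and $\hat\zeta\ge-1/a$ for some fixed $a>0$. The targets $\sigma$ and $\sigma\log p$ satisfy bounds of this kind.

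**Theorem 1.** *For the class $\mathcal P$, the following are equivalent.*

*(i) $\log T=o(n^{1/(2+\gamma)})$.*

*(ii) A consistent rule exists.*

*(iii) Some linear family is calibrated at each of the periods $T$, $T^2$ and $T^3$.*

Sufficiency of (i) follows from Proposition 2 below, and Appendix A.4 proves necessity. No improvement in the estimation of the limit set can therefore take a linear family beyond this range.

### 2.4 Calibrated return sets

Calibration alone can be achieved by a coin toss: report $\widehat{\mathcal Q}=\varnothing$ with probability $1/T$, and $\mathbb R^d$ otherwise. To exclude this, call a rule *proper* if it always contains $\mathbb B_{a\ell}$, for some fixed $a>0$.

For $a<e^{-L}$, expression (1) gives $S(a\ell,w)>1/T$ throughout $\mathcal P$. Hence the true sets contain this ball. For any prior on $\mathcal P$, the posterior mean of $\mathcal Q_T^\star$ and the isotropic set of the posterior predictive distribution are proper rules.

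**Theorem 2.** *For the class $\mathcal P$, the following are equivalent.*

*(i) $\log T=o(n^{1/(1+\gamma)})$.*

*(ii) A proper calibrated rule exists.*

*(iii) A proper isotropically calibrated rule exists.*

*Moreover, fix $0<a\le e^{-L-2}$. If $n^{1/(1+\gamma)}\log n\le\ell\le n$, then*
$$\inf_{\widehat{\mathcal Q}\supset\mathbb B_{a\ell}}\ \sup_{P\in\mathcal P}|\log(T\pi_P)|\asymp\ell\,(\ell/n)^{1/\gamma}.\tag{3}$$

Appendix A.5 proves the lower bounds, and Section 3.2 gives the upper bounds. Statement (ii) places no condition on directions, so the obstruction also applies to quantile sets and to every other choice of directional law. Between the ranges of Theorems 1 and 2, the exceedance probability can be right on average although the set itself cannot be estimated.

**Remark 1.** A fast remainder in (1) matters. Suppose that we assume only $|\partial_r\rho|\le L/r$. Then no rule containing $\mathbb B_{a\ell}$ is calibrated when $T\ge n^{4/a}$.

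To see this, let $P_0$ be spherical with radial hazard rate $1$. Obtain $P_1$ by lowering the hazard rate to $1-L/(a\ell)$ on $[a\ell/2,a\ell]$. The density ratio equals $1$ below this interval, is at least $1-L/(a\ell)$ on it, and equals $e^{L/2}$ above it. Under $P_0$, the probability that $8/a$ or more sample radii exceed $a\ell/2$ is at most $(nT^{-a/2})^{8/a}\le T^{-2}$. Therefore $\pi_{P_1}\ge\{e^{L/2}-o(1)\}(\pi_{P_0}-T^{-2})$.

### 2.5 Safe return sets

Safety can be obtained by enlarging $\widehat{\mathcal Q}$. We measure its price by
$$v_n(T)=\inf_{\widehat{\mathcal Q}\ \mathrm{safe}}\ \sup_{P\in\mathcal P}\frac{\mathbb E|\widehat{\mathcal Q}|}{|\mathcal Q_T^\star|}-1.$$
Properness is not assumed here.

**Theorem 3.** *For the class $\mathcal P$,*
$$v_n(T)\le C\big\{\min(1,\ell/n)^{1/(1+\gamma)}+1/\ell\big\}.$$
*If $\ell\ge n^{1/(2+\gamma)}\log n$, then also*
$$v_n(T)\ge c\min(1,\ell/n)^{1/(1+\gamma)},$$
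*and every safe rule incurs this excess at the spherical distribution with standard exponential radius. In particular, $\limsup v_n(T)\le0$ if and only if $\log T=o(n)$.*

Appendix A.6 proves the lower bound, and Section 3.2 gives the upper bound.

## 3 Statistical inference

### 3.1 An approximately pivotal estimator of the limit set

We construct an estimator of $\log\sigma(w)$ whose error has a known law, up to a bias of order $\varepsilon$, outside an exponentially rare event. Fix $w\in\mathbb S$ and a small $\varepsilon>0$, and put $k=n\varepsilon^\gamma$. Split the sample into three blocks of size $\lfloor n/3\rfloor$.

*Step 1: pilot estimates.* For $A\subset\mathbb S$, let $\widetilde S(r,A)$ be the proportion of the first block with $R>r$ and $W\in A$, divided by $\mu(A)$. Partition $\mathbb S$ into cells of diameter at most $\varepsilon^{\gamma/(4m)}$ and measure at least $c\varepsilon^{\gamma/4}$. Put $r_1=\frac14\gamma e^{-L}\log(1/\varepsilon)$. On each cell $A$, let $1/\tilde\sigma$ be the projection of $-r_1^{-1}\log\widetilde S(r_1,A)$ onto $[e^{-L},e^L]$. Define the threshold
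$$\hat u(v)=u_0+\beta^{-1}\tilde\sigma(v)\log(1/\varepsilon).$$
With $r_2=\log\log n$ and $A_w=\{v:\|v-w\|\le1/\log n\}$, let $\hat p(w)$ be the projection of $\widetilde S(r_2,A_w)^2/\widetilde S(2r_2,A_w)$ onto $[e^{-L},e^L]$. Set $\hat p(w)=1$ if the denominator vanishes.

*Step 2: radial excesses.* Suppose first that $\tau<\infty$. Choose points in the open unit ball of $\mathbb R^m$ at which interpolation by polynomials of degree at most $\lceil\tau\rceil-1$ is uniquely solvable. Surround them by disjoint balls $O_1,\dots,O_I$ inside the unit ball. Take these so small that the Lagrange weights for evaluation at $0$ stay bounded when the $i$th node ranges over $O_i$. Identify $\mathbb R^m$ with $w^\perp$, measurably in $w$, and project each $w+\varepsilon^{1/\tau}O_i$ radially onto $\mathbb S$. If $\tau=\infty$, use the single region $\mathbb S$ with weight $1$.

In each region, retain the first $k'=\lceil c_*k\rceil$ observations of the second block with $R>\hat u(W)$, where $c_*$ is a small constant. Group them in order of arrival into $k'$ tuples, each with one point per region. For each retained point, let $Z_j=R_j-\hat u(W_j)$, and let $\omega_j$ be its Lagrange weight divided by $k'$.

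*Step 3: directions.* Let $\mathrm{cap}(v,x)$ be the radial projection of $\{v+y:y\perp v,\ \|y\|\le x\}$. Let the observations of the third block arrive at the times of an independent unit-rate Poisson process. To *read* a cap, wait from the end of the previous reading until a direction falls in the cap, and record
$$-\log\{\mu(\mathrm{cap})\times\text{waiting time}\}.$$
A reading *at* $v$ is the linear combination of readings of $\mathrm{cap}(v,i\varepsilon^{1/s})$, $i=1,\dots,\lceil s\rceil$, with coefficients $(-1)^{i-1}\binom{\lceil s\rceil}{i}$. For each retained point $j$, take a fresh reading $F_j$ at $W_j$ and a fresh reading $F_j'$ at $w$.

*Step 4: the estimator.* With $\gamma_{\rm E}$ denoting Euler's constant, let $\log\hat\sigma(w)$ be the projection onto $[-L-1,L+1]$ of
$$\gamma_{\rm E}+\sum_j\omega_j\{\log Z_j+(F_j'-F_j)/d\}.\tag{4}$$
Let $\alpha_i$ be the coefficients with which the logarithms of the excesses and waiting times enter (4). They are observed, and they sum to one. For independent standard exponential variables $E_i$, define
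$$V=\gamma_{\rm E}+\sum_i\alpha_i\log E_i,\qquad H(t)=\mathbb E\{\exp(-te^V)\mid(\alpha_i)\}.$$
If a block runs out of observations, set $\hat\sigma(w)=1$ and $H(t)=e^{-t}$. For the analysis we extend the last two blocks to infinite sequences, so that the $\alpha_i$ are always defined.

**Proposition 1.** *There are $\varepsilon_0,k_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $k\ge k_0$ and $P\in\mathcal P$. One can choose a $\sigma$-field $\mathcal F$ containing $\hat p(w)$ and the $\alpha_i$, and variables $E_i$ that are independent standard exponentials given $\mathcal F$, such that outside an event of probability at most $Ce^{-ck}$ no block runs out and*
$$\big|\log\{\hat\sigma(w)/\sigma(w)\}-V\big|\le C\varepsilon.$$
*Furthermore,*
$$\mathbb E(e^{zV}\mid\mathcal F)\le e^{Cz^2/k}\qquad(|z|\le ck),\tag{5}$$
*and $\hat p(w)/p(w)\to1$ in probability, uniformly in $P$ and $w$.*

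Appendix A.1 contains the proof.

### 3.2 Construction of return sets

All three rules are starshaped, with radial function $\hat r(w)=t(w)\hat\sigma(w)$. For such a rule,
$$\mathbb P(X_{n+1}\notin\widehat{\mathcal Q},\,W_{n+1}\in A)=\int_A\mathbb E\,S(\hat r(w),w)\,\mu(dw).\tag{6}$$

**Proposition 2.** *For suitable constants $C_0$, $C_1$ and $c_1$, the following hold uniformly over $P\in\mathcal P$ and $w\in\mathbb S$.*

*(i) Take $\varepsilon=n^{-1/(2+\gamma)}$ and $t=\log(T\hat p)$. This defines a linear family. If $\ell\varepsilon\to0$, the rule is consistent and isotropically calibrated.*

*(ii) For $\ell\le c_1n$, take $\varepsilon=(C_0\ell/n)^{1/\gamma}$ and let $t$ solve $H(t)=1/(T\hat p)$. Then $\hat r\ge e^{-L-2}\ell$ and*
$$\big|\log\{T\,\mathbb E\,S(\hat r(w),w)\}\big|\le C\ell\varepsilon+o(1).$$

*(iii) For $\ell\le c_1n$, take $\varepsilon=(\ell/n)^{1/(1+\gamma)}$ and $t=(1+C_1\varepsilon)(\ell+L+1)$. Then*
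$$\mathbb E\,S(\hat r(w),w)\le1/T,\qquad \mathbb E|\widehat{\mathcal Q}|\le\{1+C(\varepsilon+1/\ell)\}\,|\mathcal Q_T^\star|.$$

Appendix A.2 contains the proof. When $\ell>c_1n$, use the ball of radius $e^L(\ell+L+1)$. By (1), it is safe, has volume at most $C|\mathcal Q_T^\star|$, and satisfies $|\log(T\pi_P)|\le C\ell$. Together with (6) and Proposition 2, this gives all the upper bounds in Theorems 1–3.

## 4 Discussion

The range of calibrated extrapolation can be improved from $\log T\ll n^{1/(2+\gamma)}$, where linear families stop, to $\log T\ll n^{1/(1+\gamma)}$. No proper rule goes further. The improvement comes from using only of order $\log T$ excesses near each direction, which keeps the bias small, and absorbing the resulting noise into the multiplier $t$.

The lower bounds hold in every class containing $\mathcal P$, including radial generalised Pareto classes with unknown shape. In the exact model, their proofs use only homothetic densities. The upper bounds concern $\mathcal P$ alone. Our rules use the constants of the class, are randomised, and need not have continuous boundaries. They establish the optimal orders, but we make no claim about constants or finite-sample performance.

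Like the radial exponential models fitted by PDCR, the class $\mathcal P$ does not impose Laplace margins. Copula examples whose radial tails carry power factors lie outside it, and Remark 1 shows how much can be lost when only the order of such a remainder is known. With exactly known Laplace margins, the slab $\{|x_1|\le\log T\}$ is calibrated, so an analogue of Theorem 2 would have to prescribe the directions. That problem, and adaptation to $s$, $\tau$ and $\beta$, are not settled here.

# APPENDIX

## A Proofs

### A.1 Proof of Proposition 1

*Pilot estimates.* For small $\varepsilon$ we have $r_1\ge u_0$, and $r_1/\sigma$ has bounded oscillation on each cell. Also $e^{-r_1/\sigma}\ge\varepsilon^{\gamma/4}$. Each of the at most $C\varepsilon^{-\gamma/4}$ cell counts therefore has mean at least $ck\varepsilon^{-\gamma/2}$. By Chernoff's bound, all counts are within a factor $2$ of their means, except with probability at most $Ce^{-ck}$. In that case $|1/\tilde\sigma-1/\sigma|\le C/r_1$, so
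$$e^{-\hat u(v)/\sigma(v)}\asymp\varepsilon^{1/\beta}\qquad(v\in\mathbb S).\tag{A.1}$$

For $v\in A_w$ and $i=1,2$, we have $S(ir_2,v)=\{1+o(1)\}p(w)e^{-ir_2/\sigma(w)}$. The corresponding counts have means at least $n(\log n)^{-C}$. This proves the assertion about $\hat p$.

*The blocks suffice.* Under (A.1), an observation exceeds the threshold in a given region of Step 2 with probability at least $c\varepsilon^{m/\tau+1/\beta}\ge c\varepsilon^\gamma$. In Step 3, each observation hits the current cap with conditional probability at least $c\varepsilon^{m/s}\ge c\varepsilon^\gamma$. In both steps the number of successes needed is at most $Ck'$, and the number available dominates a binomial variable with mean at least $ck$. For small $c_*$ and large $k_0$, a block therefore runs out with probability at most $Ce^{-ck}$.

*Excesses.* Let $\mathcal F$ be generated by the first block and by the directions and exceedance indicators of the extended second block. Given $\mathcal F$, the variables
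$$E_j=\log S(\hat u(W_j),W_j)-\log S(R_j,W_j)$$
are independent standard exponentials. By (1) and (A.1), $E_j=\{1+O(\varepsilon)\}Z_j/\sigma(W_j)$. Hence
$$\log Z_j=d^{-1}\log f_W(W_j)-\log b(W_j)+\log E_j+O(\varepsilon).\tag{A.2}$$
The Lagrange weights reproduce the Taylor polynomial of $\log b$, so
$$\sum_j\omega_j=1,\qquad \sum_j\omega_j\log b(W_j)=\log b(w)+O(\varepsilon).\tag{A.3}$$

*Waiting times.* Let $\Psi_v(x)$ be the logarithm of the $\mu$-average of $f_W$ over $\mathrm{cap}(v,x)$. With integrals over the unit ball of $v^\perp$,
$$e^{\Psi_v(x)}=\frac{\int f_W(v+xy)(1+x^2\|y\|^2)^{-d/2}\,dy}{\int(1+x^2\|y\|^2)^{-d/2}\,dy}.$$
Since $\|\log f_W\|_s\le C$, the function $\Psi_v$ has bounded Hölder norm of order $s$ on $[0,1]$. Also $\Psi_v(0)=\log f_W(v)$.

By Poisson thinning and the strong Markov property, a reading of $\mathrm{cap}(v,x)$ equals $\Psi_v(x)-\log E$. Here $E$ is standard exponential and independent of the first two blocks and of all earlier readings. The binomial coefficients in Step 3 reproduce the value at $0$ of every polynomial of degree less than $\lceil s\rceil$. A reading at $v$ is therefore $\log f_W(v)+O(\varepsilon)$ plus the corresponding combination of terms $-\log E$.

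Insert this, (A.2) and (A.3) into (4). The terms $\log f_W(W_j)$ cancel, and (4) equals $\log\sigma(w)+V+O(\varepsilon)$.

*Moments.* There are at most $Ck$ coefficients $\alpha_i$, each of modulus at most $C/k$, and they sum to one. For $|z|\le1/2$,
$$\log\mathbb E\,e^{z(\gamma_{\rm E}+\log E_i)}=\gamma_{\rm E}z+\log\Gamma(1+z)\le Cz^2.$$
This gives (5), and hence $\mathbb P(|V|>1/2)\le2e^{-ck}$. When $|V|\le1/2$ and $\varepsilon_0$ is small, the projection in Step 4 has no effect. ∎

### A.2 Proof of Proposition 2

We omit the argument $w$. Jensen's inequality, the bound $e^V\ge1+V$ and (5) give
$$e^{-t-Ct/k}\le H(t)\le e^{-t+Ct^2/k}\qquad(0\le t\le ck).\tag{A.4}$$

Suppose that $k\ge C_0\ell$ with $C_0$ large, and that $t\in[\ell/2,2\ell]$ is a function of $\hat p$ and the $\alpha_i$. Then $\hat r\ge e^{-L-2}\ell$, so $\rho(\hat r)=o(1)$. The exceptional event in Proposition 1 has probability at most $CT^{-2}$. Since $S$ is bounded,
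$$\{1-o(1)\}\,p\,\mathbb EH(te^{C\varepsilon})-CT^{-2}\ \le\ \mathbb ES(\hat r)\ \le\ \{1+o(1)\}\,p\,\mathbb EH(te^{-C\varepsilon})+CT^{-2}.\tag{A.5}$$
In the outer terms, $t$ and $H$ are computed from the extended blocks. Note also that $\mathbb E(p/\hat p)\to1$, by bounded convergence.

(i) Here $k=\varepsilon^{-2}$ and $\ell^2/k\to0$. By (A.4), $H(te^{\pm C\varepsilon})=\{1+o(1)\}/(T\hat p)$. Thus $T\,\mathbb ES(\hat r)\to1$, and (6) gives isotropic calibration.

By (5), $\ell V\to0$ in probability, so $TS(\hat r)\to1$ in probability. The identity $|y-1|=(y-1)+2(1-y)_+$ then gives $\mathbb E|TS(\hat r)-1|\to0$. Consistency follows from
$$T\,P(\widehat{\mathcal Q}\,\triangle\,\mathcal Q_T^\star)=\int|TS(\hat r(w),w)-1|\,\mu(dw).$$
The family is linear, with the bounded intercept $\hat\zeta=\hat\sigma\log\hat p$.

(ii) Here $k=C_0\ell$. The function $H$ is continuous and strictly decreasing. For large $C_0$, (A.4) places $t$ in $[\ell/2,2\ell]$.

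By Jensen's inequality, $H(xt)\ge H(t)^x$ for $x\ge1$, and the reverse holds for $0<x\le1$. Both values $H(te^{\pm C\varepsilon})$ therefore lie within a factor $e^{C'\ell\varepsilon}$ of $1/(T\hat p)$. For small $c_1$ we have $C'\varepsilon\le1/2$, so the terms $CT^{-2}$ in (A.5) are negligible. The claim follows.

(iii) Here $k=\ell/\varepsilon$. Choose $C_1$ large and then $c_1$ small. Then $k\ge C_0\ell$ and $t\le2\ell$, and (A.4) gives $H(te^{-C\varepsilon})\le e^{-\ell-L-1}$. Since $p\le e^L$, (A.5) yields $\mathbb ES(\hat r)\le1/T$.

By Proposition 1 and (5), $\mathbb E\hat\sigma^d\le\sigma^d(1+C\varepsilon+C/k)$. Since $r_T=\sigma\ell+O(1)$, integration over $\mathbb S$ gives the bound on the volume. ∎

### A.3 A family of perturbed distributions

The construction combines local bumps, as in Stone (1980), with a change of tail beyond a high level, as in Hall and Welsh (1984). Fix $\kappa\in(0,1]$ and a large constant $\Lambda$, and let $\varepsilon$ be small. We distinguish two cases.

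- If $\gamma=m/s$, put $\delta=(\Lambda\varepsilon)^{1/s}$, $u=0$ and $\iota=1$.
- Otherwise $\beta<\infty$. Put $\delta=(\Lambda\varepsilon)^{1/\tau}$, $u=\beta^{-1}\log\{1/(\Lambda\varepsilon)\}$ and $\iota=0$.

In both cases $\delta^me^{-u}=(\Lambda\varepsilon)^\gamma$.

We use smooth functions $\phi_1,\dots,\phi_J$ and sets $K_j\subset D_j\subset\mathbb S$ with the following properties.

(a) The $K_j$ cover $\mathbb S$, with $J\le C\delta^{-m}$ and $\mu(D_j)\le C\delta^m$.

(b) $\phi_j=1$ on $K_j$, $\phi_j=0$ off $D_j$, and $-\kappa\le\phi_j\le1$. Its derivatives of order $i$ are $O(\delta^{-i})$.

(c) The indices split into $N$ groups, within each of which the $D_j$ are disjoint. The number $N$ is bounded in terms of $\kappa$ and $d$.

(d) If $\iota=1$, then $\int\phi_j\,d\mu=0$.

When $\iota=0$ and $\tau=\infty$, take $J=1$, $\phi_1=1$ and $K_1=D_1=\mathbb S$.

Otherwise, take a maximal $\delta$-separated set $\{w_j\}\subset\mathbb S$ and a smooth $\Xi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathbb B_1$ and $0$ off $\mathbb B_2$. Write $\Xi_{j,x}(w)=\Xi\{(w-w_j)/(x\delta)\}$, and set
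$$\phi_j=\Xi_{j,1}-\kappa_j(\Xi_{j,x_0}-\Xi_{j,2}),$$
with $\kappa_j$ chosen to make the integral zero. For a large fixed $x_0\ge4$ and small $\delta$, we have $0<\kappa_j\le\kappa$. Let $K_j$ and $D_j$ be the points of $\mathbb S$ within distance $\delta$ and $2x_0\delta$ of $w_j$, respectively. Each $D_j$ meets boundedly many others, so greedy colouring gives (c).

For $\theta\in[0,\varepsilon]^J$, put $h_\theta=\sum_j\theta_j\phi_j$ and
$$\psi(h,z)=(\iota-1/d)\log(1+h)-z(1+h)^{-1/d}.$$
Let $P_\theta$ give $(R,W)$ the following density with respect to $dr\,\mu(dw)$:
$$f_\theta(r,w)=\begin{cases}e^{-r},&r\le u,\\ \exp\{-u+\psi(h_\theta(w),r-u)\},&r>u.\end{cases}$$
In particular, $P_0$ is spherical with standard exponential radius. For $|h|\le1/10$ and $z\ge0$, differentiation gives
$$\frac z{2d}-2\le\partial_h\psi\le z+2,\qquad|\partial_h^i\psi|\le C_i(1+z)\quad(i\ge1).\tag{A.6}$$

**Lemma 1.** *For large $\Lambda$ and all sufficiently small $\varepsilon$, we have $|h_\theta|\le1/10$ and $P_\theta\in\mathcal P$. If $\theta$ and $\theta'$ differ in one coordinate, then $\chi^2(P_\theta\|P_{\theta'})\le C\varepsilon^{2+\gamma}$.*

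*Proof.* By (b) and (c), $|h_\theta|\le N\varepsilon$ and $\|h_\theta\|_x\le C\varepsilon\delta^{-x}$ for each fixed order $x$, with $C$ independent of $\Lambda$. In both cases $\sigma=(1+h_\theta)^{1/d}$, so $\|\log\sigma\|_s\le L$ for large $\Lambda$.

If $\iota=1$, then $f_W=p=1+h_\theta$, which integrates to one by (d). Here $b=1$, $\rho=0$ and $\|\log p\|_{s_0}\to0$.

If $\iota=0$, then $f_W=1$ and $b=1/\sigma$, so Assumption 1(iii) holds. Next, $\log p=u(1/\sigma-1)$, whence $\|\log p\|_{s_0}\le Cu\varepsilon^{1-s_0/s}\to0$. Finally, $\rho=0$ for $r\ge u$, while for $r<u$,
$$|\partial_r\rho|=|1/\sigma-1|\le C\varepsilon,\qquad e^{-\beta r/\sigma}\ge(\Lambda\varepsilon)^{1/\sigma}\ge\Lambda\varepsilon/2.$$
Thus Assumption 1(i) holds for large $\Lambda$.

If only coordinate $j$ changes, the densities agree outside $\{r>u,\,w\in D_j\}$. On that set write $z=r-u$. Then $f_{\theta'}\le Ce^{-u-z/2}$, and (A.6) gives $|f_\theta/f_{\theta'}-1|\le\varepsilon(z+2)e^{\varepsilon(z+2)}$. Integration bounds the divergence by $C\varepsilon^2\mu(D_j)e^{-u}\le C\varepsilon^{2+\gamma}$. ∎

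### A.4 Necessity in Theorem 1

If (i) fails, pass to a subsequence with $\ell\ge c_0n^{1/(2+\gamma)}$. Take $\kappa=1$ and $\varepsilon=1/\ell$, so that $u=O(\log\ell)$. Let the $\theta_j$ be independent and uniform on $[0,\varepsilon]$.

We first show that for every $w$, every statistic $\hat h$ and every $\eta>0$,
$$\mathbb P\{|\hat h-h_\theta(w)|\le\eta\varepsilon\}\le C\eta^{1/2}.\tag{A.7}$$
Choose $j$ with $w\in K_j$. If the data are generated with $\theta_j$ replaced by $0$, they are independent of $\theta_j$, and the event has probability at most $2\eta$. The likelihood ratio of the actual law to this one has second moment at most $(1+C\varepsilon^{2+\gamma})^n\le C$, by Lemma 1. The Cauchy–Schwarz inequality gives (A.7).

*Statement (ii) fails.* Under $P_\theta$ we have $r_T=\Phi(h_\theta)$, where
$$\Phi(h)=u+(1+h)^{1/d}\{\ell-u+\iota\log(1+h)\}.$$
On $[-N\varepsilon,N\varepsilon]$ we have $\Phi'\asymp\ell$. The image of this interval is thus an interval $[r_-,r_+]$ of bounded length containing $\ell$, and $Tf_\theta\ge c$ on $[r_-,r_+]\times\mathbb S$.

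Given a rule, let $\tilde r(w)$ be $r_-$ plus the length of $\{r\in[r_-,r_+]:rw\in\widehat{\mathcal Q}\}$, and put $\hat h=\Phi^{-1}(\tilde r)$. Then
$$T\,P_\theta(\widehat{\mathcal Q}\,\triangle\,\mathcal Q_T^\star)\ge c\int|\tilde r-r_T|\,d\mu\ge c\ell\int|\hat h-h_\theta|\,d\mu.$$
By (A.7) with a small fixed $\eta$, the expectation of the right-hand side is bounded away from zero.

*Statement (iii) fails.* For a linear family, define
$$U=p\,e^{-\hat\zeta/\sigma}\le C,\qquad Y=\exp\{-\ell(\hat\sigma/\sigma-1)\}.$$
The fitted radii exceed $u$, so $T^iS(\hat\zeta+i\ell\hat\sigma,w)=UY^i$ for $i=1,2,3$. Take expectations over $\theta$, the data and an independent $w\sim\mu$. Calibration at the three periods would give $\mathbb E(UY^i)\to1$, and therefore
$$\mathbb E\{UY(Y-1)^2\}\to0.$$
For every $\eta\in(0,1/2)$ it would follow that $\mathbb E(UY;\,|Y-1|\le\eta)\to1$. Hence $\liminf\mathbb P(|Y-1|\le\eta)\ge c$, with $c$ independent of $\eta$.

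However, $|Y-1|\le\eta$ implies $|\hat\sigma^d-1-h_\theta|\le C\eta\varepsilon$. For small $\eta$ this contradicts (A.7). ∎

### A.5 Lower bounds in Theorem 2

Clearly (iii) implies (ii). Let $\widehat{\mathcal Q}\supset\mathbb B_{a\ell}$, where we may assume $a\le1$, and take $\kappa=a/(192d)$. Both choices of $\varepsilon$ below give $u=O(\log\ell)$ and $\log J=O(\log\ell)$.

*Step 1: an event that carries the exceedances.* Put $Z_i=R_i-u$ and
$$\Sigma_j=\sum_{i\le n}(2/\kappa+Z_i)\,\mathbf 1\{Z_i>0,\ W_i\in D_j\}.$$
Since $\sigma\le2$, we have
$$\mathbb E_\theta\,e^{\Sigma_j/4}\le\{1+C\mu(D_j)e^{-u}\}^n\le\exp(C_*n\varepsilon^\gamma).$$
We will choose $\varepsilon$ so that
$$C_*n\varepsilon^\gamma\le\ell.\tag{A.8}$$
Then $\mathbb P_\theta(\Sigma_j>12\ell)\le T^{-2}$. Also $\mathbb P_\theta(Z_{n+1}>4\ell)\le T^{-2}$. Define
$$\mathcal E=\{a\ell/2\le Z_{n+1}\le4\ell,\ \max_j\Sigma_j\le12\ell\}.$$
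An exceedance has $Z_{n+1}\ge a\ell-u\ge a\ell/2$. Hence, for every $\theta$,
$$\mathbb P_\theta(X_{n+1}\notin\widehat{\mathcal Q},\ \mathcal E^c)\le(J+1)T^{-2}.\tag{A.9}$$

*Step 2: derivatives of the likelihood.* Fix a configuration of all $n+1$ points in $\mathcal E$. As a function of $\theta_j$, with the other coordinates fixed, let
$$\lambda_j=\sum_{i\le n+1}\psi(h_\theta(W_i),Z_i)\,\mathbf 1\{Z_i>0,\ W_i\in D_j\}.$$
This is the part of the joint log-density that depends on $\theta_j$. By (A.6),
$$|\lambda_j^{(i)}|\le C_i\ell\qquad(i\ge1).\tag{A.10}$$
By (A.6) and property (b), a sample point contributes at least $-2-\kappa Z_i$ to $\lambda_j'$. If $W_{n+1}\in K_j$, the new point contributes at least $a\ell/(4d)-2$. Therefore
$$\lambda_j'\ge\frac{a\ell}{4d}-2-\kappa\Sigma_j\ge\frac{a\ell}{8d}\qquad\text{when }W_{n+1}\in K_j.\tag{A.11}$$

*Step 3: an even-order difference.* Suppose that (i) fails, and pass to a subsequence with $\ell\ge c_0n^{1/(1+\gamma)}$. Put $\varepsilon=\eta/\ell$, with a fixed $\eta>0$ small enough for (A.8). Then $J\le C\ell^{m/s}$.

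Fix an even integer $M>2m/s$. Define probability measures $\nu_1$ and $\nu_0$ by placing mass $2^{1-M}\binom Mi$ at $i\varepsilon/M$, for the even and the odd $i\in\{0,\dots,M\}$ respectively. Let $G_j=e^{\lambda_j}$. By the mean value theorem for finite differences,
$$\int G_j\,d\nu_1-\int G_j\,d\nu_0=2^{1-M}(\varepsilon/M)^M\,G_j^{(M)}(\theta_*)$$
for some $\theta_*\in[0,\varepsilon]$.

By Faà di Bruno's formula, $G_j^{(M)}/G_j$ equals $(\lambda_j')^M$ plus finitely many other terms. Each of these contains $i\le M-2$ factors $\lambda_j'$ and at most $(M-i)/2$ higher derivatives. By (A.10), it is bounded by $C|\lambda_j'|^i\ell^{(M-i)/2}$. Since $M$ is even, Young's inequality gives
$$G_j^{(M)}/G_j\ge\tfrac12|\lambda_j'|^M-C\ell^{M/2}.$$

Again by (A.10), $G_j$ varies by at most a constant factor on $[0,\varepsilon]$. Using (A.11) for the second line, we conclude that for some $c_2>0$,
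$$\frac{\int G_j\,d\nu_1}{\int G_j\,d\nu_0}\ge\begin{cases}1-C\ell^{-M/2}&\text{always},\\ 1+c_2&\text{if }W_{n+1}\in K_j.\end{cases}\tag{A.12}$$

*Step 4: comparison of mixtures.* Let $q_0$ be the joint density of the $n+1$ points when the $\theta_j$ are independent with law $\nu_0$. For each group $g=1,\dots,N$ in property (c), define $q_g$ in the same way, but with $\nu_1$ for the coordinates in that group.

Fix the coordinates outside group $g$. The sets $D_j$ in the group are disjoint, so the joint density is a fixed factor times $\prod_{j\in g}G_j(\theta_j)$. Apply (A.12) to each factor, and then integrate over the remaining coordinates. Since $J\ell^{-M/2}\to0$, this gives, uniformly on $\mathcal E$,
$$q_g\ge\{1-o(1)\}\Big(1+c_2\mathbf 1\Big\{W_{n+1}\in\bigcup_{j\in g}K_j\Big\}\Big)q_0.$$
The $K_j$ cover the sphere, so $\sum_gq_g\ge\{1-o(1)\}(N+c_2)q_0$ on $\mathcal E$.

Multiply by $T\,\mathbb P(X_{n+1}\notin\widehat{\mathcal Q}\mid X_1,\dots,X_{n+1})$, which does not depend on $\theta$, and integrate over $\mathcal E$. With $\Delta=\sup_P|T\pi_P-1|$, the bound (A.9) gives
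$$N(1+\Delta)\ge\{1-o(1)\}(N+c_2)\{1-\Delta-o(1)\}.$$
Since $N$ is bounded, $\Delta$ cannot tend to zero. Thus (ii) implies (i).

*Step 5: the lower bound in (3).* Now take $\varepsilon=\eta(\ell/n)^{1/\gamma}$, with $\eta$ small enough for Lemma 1 and (A.8). In the stated range, $\varepsilon\ell\ge\eta(\log n)^{1+1/\gamma}$, so $\log(2J)=o(\varepsilon\ell)$.

Let $P^{(j)}$ have $\theta_j=\varepsilon$ and all other coordinates zero. By (A.11), on $\mathcal E\cap\{W_{n+1}\in K_j\}$ its joint density is at least $e^{a\varepsilon\ell/(8d)}$ times that under $P_0$. Summing over $j$ and using (A.9),
$$\sum_j\pi_{P^{(j)}}\ge e^{a\varepsilon\ell/(8d)}\{\pi_{P_0}-(J+1)T^{-2}\}.$$
Put $\Delta'=\sup_P|\log(T\pi_P)|$. Either $\Delta'>\ell/2$, or the last display gives $2Je^{2\Delta'}\ge e^{a\varepsilon\ell/(8d)}$. In both cases $\Delta'\ge c\varepsilon\ell$. ∎

### A.6 Lower bound in Theorem 3

Take $\kappa=1$ and $\varepsilon=\eta\min(1,\ell/n)^{1/(1+\gamma)}$, with $\eta$ small and fixed. Define $P^{(j)}$ as in Step 5 above. The assumption on $\ell$ gives $\varepsilon\ell/\log n\to\infty$, while $u$ and $\log J$ are $O(\log n)$. By Lemma 1, for small $\eta$,
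$$\mathcal K:=n\max_j\mathrm{KL}(P_0\|P^{(j)})\le Cn\varepsilon^{2+\gamma}\le\frac{\varepsilon\ell}{32d}.$$

For a safe rule, let $y(r,w)$ be the probability under $P_0$ that $rw\notin\widehat{\mathcal Q}$. Let $y_j(r,w)$ be the same probability under $P^{(j)}$. The data-processing inequality gives $y\log(1/y_j)\le\mathcal K+\log2$. Hence $y\ge1/2$ implies $y_j\ge\frac14e^{-2\mathcal K}$.

Put $\mathcal I=[\ell,\ \ell+\varepsilon\ell/(8d)]$. On $\mathcal I\times K_j$ we have $r-u\ge\ell/2$. By (A.6), the density of $P^{(j)}$ there is at least
$$\exp\{-r+\varepsilon\ell/(4d)-2\varepsilon\}\ge\tfrac12T^{-1}e^{\varepsilon\ell/(8d)}.$$
Safety under $P^{(j)}$ now shows that $\{y\ge1/2\}\cap(\mathcal I\times K_j)$ has $dr\,\mu(dw)$-measure at most
$$8e^{2\mathcal K-\varepsilon\ell/(8d)}\le8e^{-\varepsilon\ell/(16d)}.$$
Summing over $j$, the measure of $\{y\ge1/2\}\cap(\mathcal I\times\mathbb S)$ is at most $1$.

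Safety under $P_0$ gives
$$\int_{\mathbb S}\int_0^\ell y\,dr\,d\mu\le T\int_{\mathbb S}\int_0^\ell y\,e^{-r}\,dr\,d\mu\le1.$$
Under $P_0$ the isotropic probability set is $\mathbb B_\ell$. Keeping only the radii in $[0,\ell]\cup\mathcal I$,
$$\frac{\mathbb E_0|\widehat{\mathcal Q}|}{|\mathbb B_\ell|}=\frac d{\ell^d}\int_{\mathbb S}\int_0^\infty(1-y)\,r^{d-1}\,dr\,d\mu\ \ge\ 1-\frac d\ell+\frac d{2\ell}\Big(\frac{\varepsilon\ell}{8d}-1\Big)\ \ge\ 1+\frac\varepsilon{32},$$
because $\varepsilon\ell\to\infty$. ∎
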